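# Status Updating with Time Stamp Errors: Nonconvex Recovery and Near-Optimal Joint Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several processes are monitored through one channel with i.i.d. delays of finite variance. The variance of each time stamp is a bounded, nonincreasing, right-continuous function of how long its server has rested. For one process and a convex function, Siddiky and Arafa showed that threshold-waiting minimizes the age of information (AoI) under an error constraint, among stationary deterministic policies. That theorem is strengthened in three ways. First, the strictly feasible single process problem is solved over all causal policies, without convexity. Second, for smooth functions, a necessary and sufficient condition is found for threshold-waiting to be optimal at every delay law and every strictly feasible error level. Third, scheduling and waiting are designed jointly for any number of heterogeneous processes. Every causal policy is matched by a *calendar policy with credit-waiting* that raises no process's average error, and raises each AoI by at most a factor $1+\epsilon$ plus $20\sigma/\epsilon$. Here $\epsilon\in(0,1]$ is arbitrary, and $\sigma$ depends only on two moments of the duration of a single update. The guarantee holds against an explicit converse bound, relative to which the order $1/\epsilon$ is shown to be best possible.

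## I. Introduction

Remote monitoring and control depend on recent data, and the age of information (AoI) is the standard measure of how recent the data is [1], [2]. A destination computes the AoI from time stamps, so the value it sees is only as reliable as those stamps. Siddiky and Arafa [3] modeled servers whose stamps become more accurate with rest, which puts timeliness in conflict with credibility. In this work, we study that conflict for general recovery behavior and for any number of processes.

Deliberate waiting has a long history in the AoI literature. Threshold rules are optimal for a single source with i.i.d. delays [4]. This extends to nonlinear age penalties under a rate constraint [5] and, through an index, to nonmonotone penalties [6]. For multiple sources, known results include the optimality of maximum-age-first scheduling in symmetric systems [7], constant-factor policies derived from a load-constrained convex program [8], and cyclic schedulers [9]. These models have no per-sample error that depends on rest. Rest-dependent payoffs do appear in recharging bandits, with concave [10] or merely monotone [11] recovery. There, each action takes one slot and a single total reward is maximized.

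The main theorem of [3] concerns one process, a convex error function, and stationary deterministic policies. It states that the server should sleep until the AoI reaches a threshold. Convexity excludes servers that must cool down before their accuracy starts to improve. For several processes, [3] evaluates two families of policies without an optimality guarantee, and leaves the joint design of scheduling and waiting open.

We address both limitations, for delays of finite variance and bounded, nonincreasing, right-continuous error functions. Specifically, we solve the strictly feasible single process problem over all causal policies (Theorem 1). We then determine exactly which smooth error functions make the threshold structure of [3] optimal for all delay laws and strictly feasible error levels (Theorem 2). For $K$ heterogeneous processes, we give a converse bound and a policy that approaches it for all processes simultaneously, with no loss in credibility (Theorem 3). For a fixed delay law and comparable weights and arrival rates, this solves the joint problem of [3] within a factor $1+O(K^{-1/2})$. Finally, we show that the order of the gap to the converse bound is unavoidable, even with the exponential error function of [3] (Theorem 4).

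## II. System Model and Problem Formulation

We use the model of [3], in which $K$ servers share one channel. For its $i$th sample, $i=0,1,\dots$, server $k$ wakes up at time $U_{k,i}$. The sample arrives and is delivered at times
$$S_{k,i}=U_{k,i}+X_{k,i},\qquad D_{k,i}=S_{k,i}+Y_{k,i},$$
respectively. Here $X_{k,i}$ is exponential with mean $m_k=1/\lambda_k$. The delays $Y_{k,i}$ are copies of a variable $Y\ge0$ with mean $\mu_Y$ and finite variance. All these variables are independent. No other server wakes up during the *busy time* $B_{k,i}=X_{k,i}+Y_{k,i}$. We write
$$b_k=\mathrm E[B_k]=m_k+\mu_Y,\qquad \sigma=\max_k \mathrm E[B_k^2]/b_k .$$
Note that $\sigma\ge b_k$. Also $\sigma\ge 2m_k$, since $\mathrm E[B_k^2]=2m_kb_k+\mathrm E[Y^2]$.

At time $0$ and after each delivery, a *causal policy* selects the next server and a waiting time. It may use all past true times and private randomness. We require that each process be sampled infinitely often, with $\mathrm E[U_{k,i}^2]<\infty$, so that the metrics below are defined.

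The *rest time* before sample $i\geq1$ is the true AoI at the moment of waking:
$$Z_{k,i}=U_{k,i}-S_{k,i-1}\ge Y_{k,i-1}.$$
Given all true times, the received stamp $S'_{k,i}$ has mean $S_{k,i}$ and variance $h_k(Z_{k,i})$; initial stamps are exact. Throughout, $h_k:[0,\infty)\to[0,\infty)$ is nonincreasing and right-continuous. It is therefore bounded and lower semicontinuous, but it need not be convex.

With epoch lengths $L_{k,i}=D_{k,i}-D_{k,i-1}$, the metrics of [3] are
$$\overline{\mathtt{AoI}}_k=\limsup_{n\to\infty}\frac{\sum_{i=1}^n\mathrm E\big[(D_{k,i-1}-S'_{k,i-1})L_{k,i}+\frac12L_{k,i}^2\big]}{\sum_{i=1}^n\mathrm E[L_{k,i}]},$$
$$\overline{\mathtt e}_k=\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathrm E\big[(S_{k,i}-S'_{k,i})^2\big].$$
For weights $\beta_k\in(0,1]$, the joint problem is
$$J^*=\inf_{\text{causal policies}}\ \sum_{k=1}^K\Big(\beta_k\overline{\mathtt{AoI}}_k+(1-\beta_k)\overline{\mathtt e}_k\Big). \tag{1}$$

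Both metrics depend only on the laws of the rest times. For a square-integrable $Z\ge0$, possibly constant, define
$$C_k(Z)=\frac{\mathrm E[Z^2]}{2(\mathrm E[Z]+m_k)},\qquad A_k(Z)=b_k+C_k(Z).$$
Epoch $i$ has mean length $\mathrm E[Z_{k,i}]+m_k$. Since stamps are unbiased, its mean AoI area is
$$\tfrac12\mathrm E\big[(Z_{k,i}+B_{k,i})^2-Y_{k,i-1}^2\big]=\tfrac12\mathrm E[Z_{k,i}^2]+b_k\big(\mathrm E[Z_{k,i}]+m_k\big).$$
Hence, if the law of $Z_k^{(n)}$ is the average of the laws of $Z_{k,1},\dots,Z_{k,n}$, then
$$\overline{\mathtt{AoI}}_k=\limsup_n A_k\big(Z_k^{(n)}\big),\qquad \overline{\mathtt e}_k=\limsup_n\mathrm E\big[h_k\big(Z_k^{(n)}\big)\big]. \tag{2}$$
On constants, $C_k(x)$ increases continuously from $0$ to $\infty$, and $C_k(x)\le x/2$. By Jensen's inequality, with $T=\mathrm E[Z]+m_k$,
$$A_k(Z)\ge A_k(\mathrm E[Z])=\mu_Y+\frac T2+\frac{m_k^2}{2T}. \tag{3}$$

## III. The Single Process Setting

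Let $K=1$ and omit the index $k$. The problem treated by the main theorem of [3] is
$$\min\ \overline{\mathtt{AoI}}\quad\text{s.t.}\quad\overline{\mathtt e}\le\tau. \tag{4}$$
We minimize over all causal policies, and assume strict feasibility, that is, $\tau>h(\infty)$.

### A. General Error Functions

As in [3], we combine Dinkelbach's parameter [12] with a Lagrange multiplier. For $c,\gamma\ge0$, let
$$\phi_{c,\gamma}(z)=\tfrac12z^2-cz+\gamma h(z).$$
Suppose that $Z^*$ is a possibly randomized function of $Y$ satisfying
$$Z^*\in\arg\min_{z\ge Y}\phi_{c,\gamma}(z),\qquad \mathrm E[h(Z^*)]\le\tau,\qquad \gamma\big(\mathrm E[h(Z^*)]-\tau\big)=0, \tag{5}$$
$$C(Z^*)=c. \tag{6}$$
Applying this rule independently in every epoch is feasible and gives AoI $b+c$.

Under any causal policy we have $Z_i\ge Y_{i-1}$. Thus $\mathrm E[\phi_{c,\gamma}(Z^{(n)})]\ge\mathrm E[\phi_{c,\gamma}(Z^*)]=cm+\gamma\tau$, which rearranges to
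$$\big(\mathrm E[Z^{(n)}]+m\big)\big(C(Z^{(n)})-c\big)\ge\gamma\big(\tau-\mathrm E[h(Z^{(n)})]\big).$$
For a feasible policy, the right side has a nonnegative lower limit. The first factor on the left is at least $m>0$, so (2) gives $\overline{\mathtt{AoI}}\ge b+c$. *Conditions (5) and (6) therefore certify optimality among all causal policies.* We now show that they can always be met.

Fix $c\ge0$. The function $\phi_{c,\gamma}$ is lower semicontinuous and tends to infinity. It thus has a smallest minimizer $z_\gamma^-(y)$ and a largest minimizer $z_\gamma^+(y)$ on $[y,\infty)$. Both are nondecreasing in $y$, and hence measurable. Comparison with the point $\max(y,c)$ gives
$$\max(y,c)\le z_\gamma^-(y)\le z_\gamma^+(y)\le\max(y,c)+\sqrt{2\gamma h(0)}.$$

Let $e^\pm(\gamma)=\mathrm E[h(z^\pm_\gamma(Y))]$, and choose $x$ with $h(x)<\tau$. Comparison with $\max(Y,x)$ gives $e^+(\gamma)\le h(x)+O(1/\gamma)$. Therefore
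$$\gamma=\inf\{\gamma'\ge0:e^+(\gamma')\le\tau\}$$
is finite.

Let $\gamma_n\to\gamma$ and $z_n=z^+_{\gamma_n}(y)$. The sequence $z_n$ is bounded, and $\phi_{c,\gamma_n}\to\phi_{c,\gamma}$ uniformly. Hence $\phi_{c,\gamma}(z_n)$ tends to the minimum of $\phi_{c,\gamma}$ on $[y,\infty)$, and every limit point $z$ of $z_n$ is a minimizer. We use this twice.

- Take $\gamma_n$ with $e^+(\gamma_n)\le\tau$. Lower semicontinuity and monotonicity of $h$ give $\liminf h(z_n)\ge h(z_\gamma^+(y))$. By Fatou's lemma, $e^+(\gamma)\le\tau$.
- If $\gamma>0$, take $\gamma_n<\gamma$, so that $e^+(\gamma_n)>\tau$. Along any subsequence with $z_n\to z$, the convergence $\phi_{c,\gamma}(z_n)\to\phi_{c,\gamma}(z)$ forces $h(z_n)\to h(z)\le h(z^-_\gamma(y))$. By the reverse Fatou lemma, $e^-(\gamma)\ge\tau$.

Consequently, some mixture of $z_\gamma^-(Y)$ and $z_\gamma^+(Y)$ satisfies (5). Mixing two extreme minimizers is also how [5] meets a rate constraint.

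By (5), this mixture attains
$$g(c)=\inf\Big\{\mathrm E\big[\tfrac12Z^2-c(Z+m)\big]:\ Z\ge Y,\ \mathrm E[Z^2]<\infty,\ \mathrm E[h(Z)]\le\tau\Big\}.$$
The function $g$ is finite and concave on $\mathbb R$, and hence continuous. Moreover, $g(0)\ge0$ and $g(c')\le g(c)-(c'-c)m$ for $c'>c$. So $g$ has a unique root $c\ge0$, and at this root (6) holds. This establishes our first result.

**Theorem 1.** *Let $h$ be bounded, nonincreasing and right-continuous, let $\tau>h(\infty)$, and let $c$ be the root of $g$. The optimal value of (4) over all causal policies is $b+c$. There are $\gamma\ge0$ and $q\in[0,1]$ for which the following rule attains it. After a delay $y$, the server wakes up when the true AoI reaches the largest minimizer of $\phi_{c,\gamma}$ on $[y,\infty)$ with probability $q$, and the smallest minimizer otherwise.*

### B. Optimality of Threshold-Waiting

A *threshold policy* uses $Z_i=\max(Y_{i-1},\xi)$, that is, it waits $[\xi-Y_{i-1}]^+$. Call $h$ *smooth* if it is continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$. For smooth $h$, let $r=-h'\ge0$. We show that threshold optimality is governed by the condition
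$$r(z)\big(x-C(x)\big)\le r(x)\big(z-C(x)\big)\qquad\text{for all }0<x<z, \tag{7}$$
where $C(x)=\lambda x^2/(2+2\lambda x)$.

*Sufficiency.* Assume (7), and fix $\xi>0$ and $c\in[C(\xi),\xi)$. If $r(\xi)=0$, then (7) gives $h(\xi)=h(\infty)$. Otherwise, put $\gamma=(\xi-c)/r(\xi)>0$. As a function of $u<\xi$, the ratio $(z-u)/(\xi-u)$ increases if $z>\xi$ and decreases if $z<\xi$. Thus (7) yields
$$\frac{r(z)}{r(\xi)}\le\frac{z-C(\xi)}{\xi-C(\xi)}\le\frac{z-c}{\xi-c}\qquad(z>\xi),$$
$$\frac{r(z)}{r(\xi)}\ge\frac{z-C(z)}{\xi-C(z)}\ge\frac{z-c}{\xi-c}\qquad(0<z<\xi).$$
Since $\phi'_{c,\gamma}(z)=z-c-\gamma r(z)$, we conclude that
$$\phi_{c,\gamma}\text{ is nonincreasing on }[0,\xi]\text{ and nondecreasing on }[\xi,\infty). \tag{8}$$

Next, let $\xi_0\geq0$ and $\xi_\tau$ be defined by
$$\mathrm E\big[([Y-\xi_0]^+)^2\big]=\xi_0^2+2m\xi_0,\qquad \xi_\tau=\min\{\xi\ge0:\mathrm E[h(\max(Y,\xi))]\le\tau\}. \tag{9}$$
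For $Z=\max(Y,\xi)$, we have
$$2(\mathrm E[Z]+m)\big(C(Z)-\xi\big)=\mathrm E\big[([Y-\xi]^+)^2\big]-\xi^2-2m\xi.$$
The right side is continuous, nonnegative at $0$, and strictly decreasing to $-\infty$. Hence $\xi_0$ is unique, $C(Z)=\xi$ at $\xi=\xi_0$, and $C(Z)<\xi$ for $\xi>\xi_0$.

If $\xi_\tau\le\xi_0$, then the threshold $\xi_0$ satisfies (5) and (6) with $c=\xi_0$ and $\gamma=0$.

Otherwise, take $\xi=\xi_\tau$, $Z=\max(Y,\xi)$ and $c=C(Z)<\xi$. Every $z\ge\xi$ satisfies $z^2/2\ge C(\xi)(z+m)$, so $c\ge C(\xi)$. By continuity, $\mathrm E[h(Z)]=\tau>h(\infty)$, which rules out $r(\xi)=0$. Then (8) gives (5), and (6) holds by the choice of $c$.

*Necessity.* Suppose that (7) fails at some $x<z$. Then $r(z)>0$. We may assume $r(x)>0$; if not, move $x$ slightly to the right of the last zero of $r$ before $z$. Choose $s$ with
$$\frac{z-C(x)}{x-C(x)}<s<\frac{r(z)}{r(x)}.$$
Let $Y=z$ with probability $\delta$, and $Y=0$ otherwise. Set $\tau=\mathrm E[h(\max(Y,x))]>h(\infty)$ and $c=C(\max(Y,x))$. As $\delta\to0$ we have $c\to C(x)$. We can thus fix $\delta\in(0,1)$ with $c<x$ and $z-c<s(x-c)$.

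Thresholds below $x$ are infeasible, because $r(x)>0$. Thresholds above $x$ give AoI at least $b+c$, because $u^2/2-cu$ increases on $[x,\infty)$. So the best threshold gives exactly $b+c$.

Now wake up at age $x-st/(1-\delta)$ after a zero delay, and at age $z+t/\delta$ after a delay $z$. At $t=0$,
$$\frac{d}{dt}\mathrm E[h(Z)]=s\,r(x)-r(z)<0,\qquad \frac d{dt}\mathrm E\big[\tfrac12Z^2-c(Z+m)\big]=(z-c)-s(x-c)<0.$$
For small $t>0$, this policy is feasible and its AoI is below $b+c$. The two directions together give the following.

**Theorem 2.** *Fix $\lambda>0$ and a smooth nonincreasing $h$. Problem (4) has an optimal threshold policy for every delay law of finite variance and every $\tau>h(\infty)$ if and only if (7) holds. In that case, the threshold $\max(\xi_0,\xi_\tau)$ given by (9) is optimal among all causal policies.*

The ratio $(z-C(x))/(x-C(x))$ is at least $z/x$, and tends to $z/x$ as $\lambda\to0$. Hence (7) holds for *all* $\lambda$ exactly when $r(x)/x$ is nonincreasing, or equivalently, when $u\mapsto h(\sqrt u)$ is convex. This class strictly contains the smooth convex functions treated in [3].

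For example, $h(x)=e^{-(\alpha x)^p}$ with $\alpha>0$ satisfies (7) for $0<p\le2$, although it is convex only for $p\le1$. For $p>2$ we have $r(x)=o(x)$ as $x\to0$, so (7) fails for every $\lambda$.

## IV. The Multi-Process Setting

We now let $K$ be arbitrary, with no convexity or smoothness assumed. Call nonnegative square-integrable variables $(Z_1,\dots,Z_K)$ a *rest profile* if
$$\sum_{k=1}^K\frac{b_k}{\mathrm E[Z_k]+m_k}\le1. \tag{10}$$
Only their marginal laws matter. We show that, up to a controlled loss in AoI, this one inequality captures all the interaction between the processes.

### A. A Converse Bound

Fix a causal policy with finite AoIs. By (2) and (3), the means of $Z_k^{(n)}$ are bounded in $n$, and then so are the second moments. For each $k$, take a subsequence along which the mean tends to its upper limit and the law converges weakly, say to that of $Z_k$. The means converge to $\mathrm E[Z_k]$ by uniform integrability. Since $z^2$ and $h_k$ are nonnegative and lower semicontinuous,
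$$A_k(Z_k)\le\overline{\mathtt{AoI}}_k,\qquad\mathrm E[h_k(Z_k)]\le\overline{\mathtt e}_k. \tag{11}$$
Also, $U_{k,i}-U_{k,i-1}=X_{k,i-1}+Z_{k,i}$ gives
$$\limsup_n\mathrm E[U_{k,n}]/n=T_k\triangleq\mathrm E[Z_k]+m_k. \tag{12}$$

The intervals $[U_{k,n},D_{k,n})$ are disjoint, and $B_{k,n}$ is independent of $U_{k,n}$. Integrating $se^{-st}$ over these intervals and applying Jensen's inequality, we get
$$1\ge\sum_{k}\frac{\mathrm E[1-e^{-sB_k}]}{s}\cdot s\sum_{n\ge0}e^{-s\mathrm E[U_{k,n}]}.$$
As $s\downarrow0$, the first factor tends to $b_k$. By (12), the second has lower limit at least $1/T_k$. This proves (10), so $(Z_1,\dots,Z_K)$ is a rest profile.

### B. Calendar Scheduling with Credit-Waiting

Conversely, fix a rest profile and $\epsilon\in(0,1]$. Set
$$a=7\sigma/\epsilon,\qquad\eta=\sigma/a=\epsilon/7.$$
The mean of the vector $(Z_k,Z_k^2,h_k(Z_k))$ lies in the convex hull of its range. By Carathéodory's theorem, we may therefore assume that each $Z_k$ takes at most four values. The policy is built in three steps on a *virtual* time axis $v\ge0$.

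*1) Periods.* Let $Q_k=Z_k+m_k+a$, and let $P_k$ have the length-biased law
$$\Pr(P_k=x)=x\Pr(Q_k=x)/\mathrm E[Q_k].$$
Each load $b_k/P_k$ lies in $[0,\eta]$. Its mean is $b_k/\mathrm E[Q_k]$, and these means sum to at most $1$.

We couple the $P_k$ one at a time, ordering each new load oppositely to the sum of the previous ones. This is a classical rearrangement device; see, e.g., [13], [14]. If one function is nondecreasing, another is nonincreasing, and each has oscillation at most $\eta$, then their sum has oscillation at most $\eta$. By induction, the total load has oscillation at most $\eta$, and so it never exceeds $1+\eta$.

Now divide the virtual axis into rounds of lengths $1,2,3,\dots$. In each round, run through the finitely many values of the coupled vector, giving each a share of the round equal to its probability. This defines deterministic step functions $P_k(v)$ with
$$\rho(v)\triangleq\sum_k\frac{b_k}{P_k(v)}\le1+\eta. \tag{13}$$

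*2) Schedule.* Let $\Phi_k(v)=\int_0^vdu/P_k(u)$, and draw independent uniform phases $\theta_k\in(0,1]$. Process $k$ has a *tick* at each $v$ with $\Phi_k(v)\in\{\theta_k,\theta_k+1,\dots\}$. Almost surely, no two ticks coincide. Servers use the channel in the order of their ticks. For constant periods, this is the random-offset interleaving of [10].

*3) Waiting.* A credit $\Lambda(v)\in[0,a]$ starts at $0$ and decreases at unit rate in $v$ while it is positive. At a tick whose update has busy time $B$, it jumps to
$$\Lambda(v)=\min\{a,\Lambda(v-)+B\}.$$
The discarded amount $[\Lambda(v-)+B-a]^+$ is the *overflow*. We write $\Omega I$ for the total overflow at ticks in an interval $I$. If the next tick is at $v'$, then after the current delivery the system waits for
$$[v'-v-\Lambda(v)]^+$$
units of real time and wakes up the owner of $v'$. The first wait uses $v=0$.

This policy is causal. By induction over the ticks, the update of tick $v$ has real wake-up and delivery times
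$$U=v+\Lambda(v-)+\Omega[0,v),\qquad D=v+\Lambda(v)+\Omega[0,v]. \tag{14}$$
Thus the cap prevents any virtual interval from shrinking by more than $a$ in real time, which protects credibility. The price is the overflow, which we bound next.

### C. Analysis of the Calendar Policy

*Ticks see no more than the average credit.* Let $f_j(v,\theta)$ be the mean of $\Lambda(v-)$ when $\theta_j$ is fixed at $\theta$. Let $\theta_j(v)$ be the phase that puts a tick of process $j$ at $v>0$. We claim that
$$f_j(v,\theta_j(v))\le\mathrm E[\Lambda(v-)]. \tag{15}$$
This is in the spirit of the better-than-Poisson bounds for regulated traffic [15]. The proof uses a recursive form of the two-sided reflection formula of [16].

For $0\le s<v$, let $N(s)$ be the total busy time of the ticks in $(s,v)$, minus $v-s$. Put $G=\Lambda+N$, so that $G(0)=N(0)$ and $G(v-)=\Lambda(v-)$. If $(s,s')$ contains no tick, the credit dynamics give
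$$G(s'-)=\max\{G(s),N(s'-)\}.$$
At every $s\in(0,v)$, whether or not it is a tick, they give
$$G(s)=\min\{G(s-),a+N(s)\}.$$
Both updates are monotone. Given two inputs, induction over the union of their ticks shows that a pointwise smaller $N$ yields a smaller $\Lambda(v-)$.

For any phase, process $j$ has at least $\lceil\Phi_j(v)-\Phi_j(s)\rceil-1$ ticks in $(s,v)$. The phase $\theta_j(v)$ attains this count for every $s$ simultaneously. Attach the i.i.d. busy times of process $j$ to its ticks in backward order from $v$, which leaves the law unchanged. Under this coupling, $\theta_j(v)$ minimizes $N$ pointwise. Hence $f_j(v,\theta_j(v))\le f_j(v,\theta)$ for all $\theta$, and averaging over $\theta$ gives (15).

*Overflow.* We square the recursion, as in Kingman's bound [17]. At a tick with overflow $o$, we have $\Lambda(v-)+B=\Lambda(v)+o$, and $o>0$ only if $\Lambda(v)=a$. Hence
$$\Lambda(v)^2-\Lambda(v-)^2+2ao\le2\Lambda(v-)B+B^2.$$
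Between ticks, $\Lambda^2$ has derivative $-2\Lambda$. Each $B$ is independent of the credit just before its tick, and the ticks of process $j$ have intensity $1/P_j(v)$. Summing over a deterministic interval $[u,u']$, and using (15) and then (13), we obtain
$$\begin{aligned}2a\,\mathrm E\big[\Omega[u,u']\big]&\le a^2+\int_u^{u'}\Big(2(\rho(v)-1)\mathrm E[\Lambda(v-)]+\sigma\rho(v)\Big)dv\\&\le a^2+(3+\eta)\sigma(u'-u).\end{aligned}$$
That is,
$$\mathrm E\big[\Omega[u,u']\big]\le\frac a2+\omega(u'-u),\qquad\omega\triangleq\frac{\eta(3+\eta)}2. \tag{16}$$

*Credibility.* Fix $k$. Let $v_0<v_1<\cdots$ be its ticks, and put $p_i=v_i-v_{i-1}$. Call the index $i$ *regular* if $P_k(\cdot)$ is constant on $[v_{i-1},v_i]$. All $p_i$ lie between the smallest and largest values of $Q_k$. The constants in the $O(\sqrt n)$ terms below do not depend on $n$ or on the phases.

Define $V_n$ by $\Phi_k(V_n)=n+1$. Then $V_n=\Theta(n)$, and $V_n-v_n$ is nonnegative and bounded. On $[0,V_n]$, the function $P_k(\cdot)$ changes $O(\sqrt n)$ times, and it equals $x$ for a duration $V_n\Pr(P_k=x)+O(\sqrt n)$. Integrating $1/P_k$ gives $V_n=n\mathrm E[Q_k]+O(\sqrt n)$. It follows that
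$$\#\{i\le n:\ i\text{ regular},\ p_i=x\}=n\Pr(Q_k=x)+O(\sqrt n), \tag{17}$$
$$\int_0^{V_n}P_k(v)\,dv=n\mathrm E[Q_k^2]+O(\sqrt n). \tag{18}$$
Only $O(\sqrt n)$ indices $i\le n$ are irregular.

By (14), $Z_{k,i}\ge U_{k,i}-D_{k,i-1}\ge p_i-a$. Since $h_k$ is bounded and nonincreasing, (17) gives
$$\overline{\mathtt e}_k\le\mathrm E[h_k(Q_k-a)]\le\mathrm E[h_k(Z_k)]. \tag{19}$$

*Timeliness.* Let $\Delta_i=U_{k,i}-U_{k,i-1}$. Then $Z_{k,i}\le\Delta_i$ and $\mathrm E[\Delta_i]=\mathrm E[Z_{k,i}]+m_k$. By (14),
$$\Delta_i-p_i=\Lambda(v_i-)-\Lambda(v_{i-1}-)+\Omega[v_{i-1},v_i). \tag{20}$$
Let $M_i$ be the total busy time of the ticks in $[v_{i-1},v_i)$, and let $R_i=[M_i-p_i]^+$. No wait exceeds its virtual gap, so $p_i-a\le\Delta_i\le p_i+M_i$. Therefore $(\Delta_i-2p_i)^2\le(p_i+a)^2+R_i^2$. Expanding and using $a\le p_i$, we get
$$\Delta_i^2\le p_i^2+4p_i(\Delta_i-p_i)+3ap_i+R_i^2. \tag{21}$$

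To bound the last term, condition on $\theta_k$. The number of ticks of process $j$ in $[v_{i-1},v_i)$ has mean $q_j=\Phi_j(v_i)-\Phi_j(v_{i-1})$. It equals $\lfloor q_j\rfloor$ or $\lceil q_j\rceil$, so its variance is at most $q_j$. Different processes contribute independently. By (13),
$$\mathrm E[M_i\mid\theta_k]=\sum_jq_jb_j\le(1+\eta)p_i,\qquad\mathrm{Var}(M_i\mid\theta_k)\le\sum_jq_j\mathrm E[B_j^2]\le2\sigma p_i.$$
Since $R_i\le\big|M_i-\mathrm E[M_i\mid\theta_k]+\eta p_i\big|$, this gives
$$\mathrm E[R_i^2\mid\theta_k]\le2\sigma p_i+\eta^2p_i^2. \tag{22}$$

To bound the second term of (21), consider a maximal interval $I\subseteq[0,V_n]$ on which $P_k(\cdot)$ equals some constant $x$. The regular indices $i\le n$ whose gaps lie in $I$ are consecutive and have $p_i=x$. Over these indices, (20) telescopes to at most $a+\Omega I$. By (16), their contribution to $\sum_i\mathrm E[p_i(\Delta_i-p_i)]$ is at most $x(3a/2+\omega|I|)$. Given $\theta_k$, each irregular index contributes at most $p_i\mathrm E[M_i\mid\theta_k]\le2p_i^2$. Summing and using (18),
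$$\sum_{i=1}^n\mathrm E[p_i(\Delta_i-p_i)]\le\omega n\mathrm E[Q_k^2]+O(\sqrt n). \tag{23}$$

Note that $4\omega+\eta^2=6\eta+3\eta^2\le\epsilon$. Thus (17) and (21)–(23) yield
$$\limsup_n\frac1n\sum_{i=1}^n\mathrm E[\Delta_i^2]\le(1+\epsilon)\mathrm E[Q_k^2]+(3a+2\sigma)\mathrm E[Q_k].$$
By (17) and (20), $\liminf_n\frac1n\sum_{i\le n}\mathrm E[\Delta_i]\ge\mathrm E[Q_k]$. Moreover,
$$\frac{\mathrm E[Q_k^2]}{\mathrm E[Q_k]}=\mathrm E[Q_k]+\frac{\mathrm{Var}(Z_k)}{\mathrm E[Q_k]}\le a+\frac{\mathrm E[(Z_k+m_k)^2]}{\mathrm E[Z_k]+m_k}\le a+2m_k+2C_k(Z_k).$$
Substituting into (2), and using $2m_k\le\sigma$ and $a=7\sigma/\epsilon$, we obtain
$$\begin{aligned}\overline{\mathtt{AoI}}_k&\le b_k+(1+\epsilon)\Big(C_k(Z_k)+m_k+\frac a2\Big)+\frac{3a}2+\sigma\\&\le(1+\epsilon)A_k(Z_k)+\frac{14\sigma}\epsilon+\frac{11\sigma}2 .\end{aligned}$$
Together with (11) and (19), this proves the main multi-process result.

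**Theorem 3.** *Let $K$ and the rates $\lambda_k$ be arbitrary, let $Y$ have finite variance, and let each $h_k$ be bounded, nonincreasing and right-continuous.*

*(a) For every causal policy with finite AoIs, there is a rest profile such that $\overline{\mathtt{AoI}}_k\ge A_k(Z_k)$ and $\overline{\mathtt e}_k\ge\mathrm E[h_k(Z_k)]$ for all $k$.*

*(b) For every rest profile and every $\epsilon\in(0,1]$, calendar scheduling with credit-waiting achieves, for all $k$ simultaneously,*
$$\overline{\mathtt{AoI}}_k\le(1+\epsilon)A_k(Z_k)+\frac{20\sigma}\epsilon,\qquad\overline{\mathtt e}_k\le\mathrm E[h_k(Z_k)].$$

We now return to problem (1). Let $\beta=\sum_k\beta_k$ and
$$J_0=\inf_{\text{rest profiles}}\ \sum_k\Big(\beta_kA_k(Z_k)+(1-\beta_k)\mathrm E[h_k(Z_k)]\Big).$$
Theorem 3 with $\epsilon=\min\{1,\sqrt{20\sigma\beta/J_0}\}$ gives
$$J_0\le J^*\le J_0+9\sqrt{\sigma\beta J_0}+20\sigma\beta. \tag{24}$$
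By (3), (10) and the Cauchy–Schwarz inequality, $J_0\ge\frac12\big(\sum_k\sqrt{\beta_kb_k}\big)^2$. Suppose that the delay law is fixed, and that all $\beta_k$ and $\lambda_k$ stay in a fixed compact subset of $(0,\infty)$. Then $\sigma\beta/J_0=O(1/K)$. Calendar policies are thus within a factor $1+O(K^{-1/2})$ of the optimum, uniformly over the functions $h_k$.

The search for a profile simplifies when $h_k$ is smooth and satisfies (7). Given $Z_k$, define the constant $z_k$ by $C_k(z_k)=C_k(Z_k)$. By (3), $z_k\ge\mathrm E[Z_k]$, so replacing $Z_k$ by $z_k$ preserves (10). We also have $h_k(z_k)\le\mathrm E[h_k(Z_k)]$. This is immediate if $z_k=0$ or $h_k(z_k)=h_k(\infty)$. Otherwise, (8) with $\xi=z_k$ and $c=C_k(z_k)$ gives
$$cm_k+\gamma\mathrm E[h_k(Z_k)]=\mathrm E[\phi_{c,\gamma}(Z_k)]\ge\phi_{c,\gamma}(z_k)=cm_k+\gamma h_k(z_k).$$
So one number per process suffices. In the convex setting of [3], $J_0$ is the value of a convex program in $K$ scalar variables.

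### D. Tightness of the Gap

We finally show that the square-root loss is inherent in the problem. Take $K$ identical processes with $h(x)=e^{-\alpha x}$, where $\alpha>0$, $\lambda$ and the delay law are fixed. Let $z=Kb-m$ and $\tau=e^{-\alpha z}$. The constants $Z_k=z$ form a rest profile with error $\tau$. Consider any causal policy with finite AoIs and $\overline{\mathtt e}_k\le\tau$ for all $k$.

Index all updates chronologically by subscripts $(0),(1),\dots$. Put $F_j=e^{\alpha(z-Z_{(j)})}$, or $F_j=0$ if update $j$ is the initial one of its process. Two of the updates $l,\dots,l+K$ belong to the same process. Hence $[S_{(l)},U_{(l+K)}]$ contains the rest period of some update $j\in\{l+1,\dots,l+K\}$, and
$$U_{(l+K)}-S_{(l)}\ge z-W_l,\qquad W_l\triangleq\frac1\alpha\log\Big(1+\sum_{j=l+1}^{l+K}F_j\Big)\ge0.$$
The same interval has length at least $H_l=Y_{(l)}+\sum_{j=l+1}^{l+K-1}B_{(j)}$. The law of $H_l$ depends neither on $l$ nor on the policy, and its mean is $z$. Since $\max(H_l,z-W_l)\ge\max(H_l,z)-W_l$, we get
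$$\mathrm E[S_{(l+K)}-S_{(l)}]\ge Kb+\mathrm E\big[[H_0-z]^+\big]-\mathrm E[W_l].$$

Sum this over $l=0,K,\dots,(n-1)K$. Updates $1,\dots,nK$ involve only samples of index at most $nK$ from each process. The error constraints thus give $\sum_{j=1}^{nK}\mathrm E[F_j]\le K^2n+o(n)$. By concavity of the logarithm and monotonicity of $S_{(l)}$,
$$\liminf_{l\to\infty}\frac{\mathrm E[S_{(l)}]}{l}\ge\frac{t_K}K,\qquad t_K\triangleq Kb+\mathrm E\big[[H_0-z]^+\big]-\frac{\log(1+K^2)}\alpha.$$

Any $Kn$ sampling times add up to at least the sum of the earliest $Kn$. In particular,
$$\sum_k\sum_{i<n}S_{k,i}\ge\sum_{l<Kn}S_{(l)}.$$
Taking means, dividing by $n^2/2$ and using (12) gives $\sum_kT_k\ge Kt_K$. By (3) and (11), the AoI averaged over the processes is at least $\mu_Y+t_K/2$.

On the other hand, $A(z)=\mu_Y+Kb/2+O(1/K)$. The central limit theorem, with uniform integrability supplied by the second moment, gives $\mathrm E[[H_0-z]^+]\sim\sqrt{K\,\mathrm{Var}(B)/(2\pi)}$. An upper bound of the same order follows from Theorem 3(b) with $\epsilon=K^{-1/2}$. We summarize.

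**Theorem 4.** *Consider $K$ identical processes with fixed $\lambda$, a fixed delay law of finite variance, and $h(x)=e^{-\alpha x}$ for fixed $\alpha>0$. Let $z=Kb-m$. Let $A^*_K$ be the infimum of $\frac1K\sum_k\overline{\mathtt{AoI}}_k$ over causal policies with $\overline{\mathtt e}_k\le e^{-\alpha z}$ for all $k$. Then, as $K\to\infty$,*
$$(1-o(1))\sqrt{\frac{K\,\mathrm{Var}(B)}{8\pi}}\ \le\ A_K^*-A(z)\ \le\ O(\sqrt K).$$

In particular, the term $20\sigma/\epsilon$ in Theorem 3(b) cannot be replaced by $\sigma\cdot o(1/\epsilon)$. Otherwise, taking $\epsilon=\delta/\sqrt K$ for a small fixed $\delta$ would contradict the lower bound. The gap is caused by credibility: without the error constraints, zero-wait round-robin has AoI $A(z)+\mathrm{Var}(H_0)/(2Kb)=A(z)+O(1)$.

## V. Numerical Results

We compare with the policies of [3] on two examples that can be evaluated by hand. Both use $Y=0$ and unit arrival rates.

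First, consider one server that needs a full cool-down: $h(x)=1$ for $x<d$, and $h(x)=0$ otherwise. Let $\tau=1-q$ with $0<q<1$. A feasible threshold must be at least $d$, so the best one gives AoI $1+d^2/(2d+2)$.

The optimal policy wakes up at age $d$ with probability $q$, and at age $c$ otherwise, where $c>0$ solves
$$(1-q)c^2+2(1+qd)c=qd^2.$$
Indeed, (5) and (6) hold with $\gamma=(d-c)^2/2$, and the AoI is $1+c$. For $d=100$ and $q=0.01$, this is about $9.2$, against $50.5$ for the best threshold. For $q=d^{-2}$, it is at most $1.5$, while every feasible threshold gives more than $d/2$. Threshold-waiting can thus lose an unbounded factor when recovery is nonconvex.

Second, consider $K\ge2$ processes with $h_k(x)=e^{-x}$. We minimize the sum AoI subject only to $\overline{\mathtt e}_1\le e^{-K^2}$. By Jensen's inequality, the mean rest time of process $1$ must be at least $K^2$.

- Under round-robin scheduling with threshold-waiting, all processes have the same mean period. By (3), the sum AoI is at least $K^3/2$.
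- Under asymmetric scheduling with zero-waiting, each process sends one block of consecutive updates per cycle, and the cycle must contain $N\ge K^2$ updates. All processes but at most one have a block of size at most $N/2$. Each of them has one inter-sample time per cycle of mean at least $N/2$, and hence AoI at least $N/8$. The sum AoI is at least $(K-1)K^2/8$.
- The constants $Z_1=K^2$ and $Z_k=K-1$ for $k\ge2$ form a rest profile with $\sum_kA_k(Z_k)\le K^2+1$. With $\epsilon=K^{-1/2}$, the calendar policy is feasible and has sum AoI at most $K^2+O(K^{3/2})$.

Both multi-process families of [3] can therefore lose a factor of order $K$, even with exponential recovery.

## VI. Conclusion

The trade-off between AoI and time stamp accuracy has been studied for bounded, nonincreasing, right-continuous error functions and i.i.d. delays of finite variance. For one process, the strictly feasible problem has been solved over all causal policies, and the smooth error functions for which threshold-waiting is always optimal have been characterized. For multiple processes, the achievable performance has been described by a single load inequality, with no loss in credibility and with an AoI loss whose worst-case order is optimal. An exactly optimal policy for fixed $K\ge2$ has not been determined, nor has the complexity of finding the best rest profile for general error functions.
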